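# Large deviations and almost sure behavior of the mean squared error for Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The subject of this paper is the mean squared error of Gaussian process regression on a random design of $n$ points. Le Gratiet and Garnier identified its limit in probability when the noise variance is proportional to $n$. Our main result is a large deviation principle for this error, uniform in the kernel, the design measure, the dimension and the noise level. Its rate is obtained by evaluating their formula at perturbed design measures.

We deduce that their formula is almost surely exact for every bounded continuous kernel as soon as the noise variance varies regularly and grows faster than $\log\log n$. This threshold is optimal. For Matérn kernels the noise may tend to zero, and we determine the corresponding threshold. We also prove a central limit theorem and a law of the iterated logarithm, and we compute the rate function of the Brownian kernel.

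**Keywords:** Gaussian process regression, mean squared error, learning curves, large deviations, law of the iterated logarithm.

## 2 Introduction

Gaussian process regression predicts a function from noisy observations and attaches a mean squared error (MSE) $\sigma^2(x)$ to each prediction. When the design is drawn at random from a measure $\mu$, this error is random too. To plan an experiment one needs its typical value and the probability of missing that value.

The typical value is described by the eigenvalues $\lambda_p$ and eigenfunctions $\phi_p$ of the kernel in $L^2(\mu)$. Following [Opper and Vivarelli, 1999] and [Sollich and Halees, 2002], Theorem 1 of [Le Gratiet and Garnier, 2012] states that for a noise variance $n\tau$, with $\tau$ fixed,
$$\sigma^2(x)\longrightarrow \sum_p\frac{\tau\lambda_p}{\tau+\lambda_p}\phi_p(x)^2\quad\text{in probability.}\tag{1}$$
A constant or decreasing noise variance corresponds to $\tau\to0$ and is not covered.

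Later work allows $\tau\to0$. Matrix concentration inequalities ([Hsu et al., 2014], [Tropp, 2015]) justify (1), as a ratio, when the effective number of observations per resolution cell is large compared with the logarithm of the effective dimension. Related results under conditions on the eigenfunctions are in [Yang et al., 2017] and [Jin et al., 2021]. For the expected integrated error, [Mourtada and Rosasco, 2022] need only $n\tau\to\infty$. Corrected deterministic equivalents are known under concentration assumptions on the features ([Cheng and Montanari, 2024], [Misiakiewicz and Saeed, 2024], [Cheng, 2026]). These results bound the distance to a deterministic value. To our knowledge, none gives the exact exponential rate of the deviations of $\sigma^2(x)$, its limit law, or the threshold for almost sure convergence.

Our main theorem gives the exact rate. To exponential order, the probability that $\sigma^2(x)$ is near a given value is $e^{-n\mathrm{KL}(\nu)}$, where $\nu$ is the design measure closest to $\mu$ in relative entropy for which (1) produces that value. For a fixed kernel and a fixed $\tau$, this follows from Sanov's theorem. We prove it uniformly, assuming only that the effective number of observations per cell is large. This includes regimes where the empirical covariance operator does not concentrate in relative operator norm. The almost sure laws that follow are analogous to those for local empirical processes [Deheuvels and Mason, 1990].

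Section 3 describes the model and Section 4 states the theorems. Section 5 applies them to general, Matérn and Brownian kernels. The proofs are in the appendices.

## 3 Gaussian process regression

Let $k$ be a continuous covariance kernel on a closed subset of $\mathbb R^d$, with $\kappa=\sup_y k(y,y)<\infty$. The design points $x_1,x_2,\dots$ are independent with law $\mu$. The first $n$ are observed with noise variance $n\tau$, where $\tau>0$ may depend on $n$. The MSE of the best linear unbiased predictor is
$$\sigma^2(x)=k(x,x)-\mathbf k(x)^T(\mathbf K+n\tau I)^{-1}\mathbf k(x),$$
with $\mathbf K=[k(x_i,x_j)]$ and $\mathbf k(x)=[k(x,x_i)]$.

Let $H$ be the reproducing kernel Hilbert space of $k$, and let $k_y=k(\cdot,y)$. For a probability measure $\nu$, put
$$C_\nu=\int k_y\otimes k_y\,d\nu(y),\qquad s^\nu_\tau(x)=\tau\langle k_x,(C_\nu+\tau)^{-1}k_x\rangle .$$
We write $C=C_\mu$. The functions $\sqrt{\lambda_p}\phi_p$ with $\lambda_p>0$ are orthonormal eigenvectors of $C$. Hence $s_\tau^\mu(x)$ is the series in (1) wherever Mercer's expansion holds, in particular on the support of $\mu$. By the Woodbury formula, $\sigma^2(x)=s_\tau^{\mu_n}(x)$, where $\mu_n$ is the empirical measure of the design.

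We fix $x$ with $k(x,x)>0$ and study the ratios
$$\rho(\nu)=\frac{s^\nu_\tau(x)}{s^\mu_\tau(x)},\qquad \rho_n=\rho(\mu_n)=\frac{\sigma^2(x)}{s^\mu_\tau(x)} .$$

Throughout, $\alpha\in(0,1]$ and $N>0$ are any numbers such that
$$\frac{s_r^\mu(y)}{r}\le N\Big(\frac\tau r\Big)^{\alpha}\qquad\text{for all } r\ge\tau,\ y\in\operatorname{supp}\mu,\tag{2}$$
and we set
$$b=n/N.$$
Condition (2) does not restrict the kernel: it always holds with $\alpha=1$ and $N=\kappa/\tau$. A regular kernel admits a smaller $N$. One may think of $N$ as the number of resolution cells and of $b$ as the number of observations per cell.

## 4 Convergence and deviations of the mean squared error

Let $\mathrm{KL}(\nu)=\int\log(d\nu/d\mu)\,d\nu$, with the value $+\infty$ unless $\nu\ll\mu$. For $A\subset\mathbb R$, define
$$\mathcal E(A)=\inf\{n\,\mathrm{KL}(\nu):\rho(\nu)\in A\},\qquad A^\varepsilon=A+[-\varepsilon,\varepsilon].$$

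**Theorem 1.** *Let $\alpha\in(0,1]$, $K\ge1$ and $\varepsilon\in(0,1)$. There is a number $b_0$, depending only on $(\alpha,K,\varepsilon)$, with the following property. For all $d,k,\mu,x,\tau,N,n$ satisfying (2) and $b\ge b_0$, and every Borel set $A$,*
$$\mathbb P(\rho_n\in A)\le\exp\big(-\min\{\mathcal E(A^\varepsilon),Kb\}+\varepsilon b\big),\tag{3}$$
$$\mathbb P(\rho_n\in A^\varepsilon)\ge\exp\big(-\mathcal E(A)-\varepsilon b\big)\qquad\text{if }\mathcal E(A)\le Kb.\tag{4}$$
*Moreover, $\mathcal E(\{a:|a-1|\ge\delta\})\ge\delta^2b/16$ for $0<\delta\le1$.*

We outline the argument here and give the details in Appendix A.

*Sketch of Proof.* The ratio $\rho(\nu)$ is a supremum of affine functions of $\nu$, indexed by $H$. We show that, outside an event of probability $e^{-Kb}$, this supremum at $\nu=\mu_n$ is nearly attained on a deterministic set whose size depends only on $(\alpha,K,\varepsilon)$.

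We first bound the inverse of the regularized empirical covariance in any one direction, by a Neumann series whose regularization increases at each step. We then construct a chain of finite-dimensional spaces, each of which is mapped almost into the next by the empirical operator. The maximum over one of these spaces must be close to the maximum over $H$. Once finitely many affine functions suffice, entropy inequalities give (3) and (4). ∎

**Remark 1.** Theorem 1 implies that
$$\mathbb P(|\rho_n-1|\ge\delta)\le e^{-\delta^2b/17}\tag{5}$$
for $b$ large in terms of $\alpha$ and $\delta\in(0,1]$. For fixed $\tau$, $b$ is proportional to $n$, and we recover (1) with almost sure convergence.

Small deviations are governed by the function
$$\psi(y)=\frac{\langle k_y,(C+\tau)^{-1}k_x\rangle^2}{\langle k_x,(C+\tau)^{-1}k_x\rangle},$$
which satisfies $0\le\psi\le N$ on the support of $\mu$ and $\int\psi\,d\mu\le1$. Put
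$$L_n=\int\psi\,d(\mu-\mu_n),\qquad V=\operatorname{Var}_\mu\psi\le N.$$
Along a sequence of problems, we say that $N$ is *attained at $x$* if $\liminf V/N>0$.

**Theorem 2.** *There is a constant $c_\alpha$ such that, for every integer $1\le t\le b$, with probability at least $1-e^{-t}$,*
$$0\le\rho_n-1-L_n\le c_\alpha t/b.\tag{6}$$
*The left inequality holds for every design. If $\alpha$ is fixed and $N$ is attained at $x$, then $\rho_n\to1$ in probability if and only if $b\to\infty$. In that case $\sqrt{n/V}(\rho_n-1)$ converges in law to $\mathcal N(0,1)$.*

For the almost sure behavior, we fix $k,\mu,x,\alpha$ and a single design sequence. We consider $(\tau_n,N_n)$ satisfying (2) and
$$|\log(\tau_{n+1}/\tau_n)|+|\log(N_{n+1}/N_n)|=O(1/n).\tag{7}$$
This is the regularity meant in the abstract. It holds for products of powers of $n$, $\log n$ and $\ell_n=\log\log n$.

**Theorem 3.** *Under (7), the following statements hold.*

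*(a) If $b_n/\ell_n\to\infty$, then $\rho_n\to1$ almost surely. If in addition $N_n$ is attained at $x$, then for both signs*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2V_n\ell_n}}\,(\rho_n-1)=1\quad\text{almost surely.}$$

*(b) Suppose that $b_n\asymp\ell_n$, and let $\mathcal I_n=\{\rho(\nu):n\,\mathrm{KL}(\nu)\le\ell_n\}$, computed with $\tau_n$. Then $\operatorname{dist}(\rho_n,\mathcal I_n)\to0$ almost surely. For every deterministic sequence $a_n\in\mathcal I_n$, $\liminf|\rho_n-a_n|=0$ almost surely.*

*(c) If $b_n=O(\ell_n)$ and $N_n$ is attained at $x$, then $\limsup\rho_n>1$ almost surely.*

**Remark 2.** The three theorems also hold for the learning curve, that is, for $\rho(\nu)=\int s^\nu_\tau\,d\mu\big/\sum_p\frac{\tau\lambda_p}{\tau+\lambda_p}$. The numerator and denominator of $\psi$ are then each integrated in $x$. In the proofs, one replaces $H$ by $L^2(\mu;H)$ and $k_x$ by the map $x\mapsto k_x$, with all operators acting pointwise.

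## 5 Examples of thresholds and rate functions

In this section $\tau\to0$, and the almost sure statements assume (7).

**Example 1 (Arbitrary bounded kernels).** With $N=\kappa/\tau$, we have $b=n\tau/\kappa$. Thus, for every kernel and design measure, $\rho_n\to1$ in probability if $n\tau\to\infty$, and almost surely if $n\tau/\log\log n\to\infty$.

Both thresholds are optimal. Let $\Phi:[0,\infty)\to\ell^2$ be affine between integers, with $\Phi(0)=(2^{-j/2})_{j\ge1}$ and $\Phi(j)=e_j$ for $j\ge1$. Take $k(y,y')=\langle\Phi(y),\Phi(y')\rangle$, $\mu(\{j\})=p_j=3\cdot4^{-j}$ for $j\geq1$, and $x=0$. Then
$$s^\mu_\tau(0)=\sum_j2^{-j}\frac{\tau}{\tau+p_j}\asymp\sqrt\tau .$$
At the atom with $\tau\le p_j<4\tau$, we have $\psi(j)\asymp1/\tau$. Hence $V\ge p_j\psi(j)^2-1\gtrsim1/\tau$, so $N$ is attained at $x$. Convergence in probability fails if $n\tau=O(1)$, and almost sure convergence fails if $n\tau=O(\log\log n)$.

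**Example 2 (The $d$-D Matérn kernel).** Let $H$ be norm-equivalent to the Sobolev space $H^m([0,1]^d)$, $m>d/2$. This is the case for the Matérn kernel of regularity $m-d/2$. Let $\mu$ have a density bounded above and away from zero.

Fix $0<\gamma<\min(1,m-d/2)$, and let $h=r^{1/(2m)}\le1$. Extend $f\in H$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^m$, rescale by $h$, and apply the Sobolev embedding. With $[f]_\gamma$ the Hölder seminorm, this gives
$$\|f\|_\infty^2+h^{2\gamma}[f]_\gamma^2\lesssim h^{-d}\langle f,(C+r)f\rangle.\tag{8}$$
Now $s_r^\mu(y)/r=\sup_f f(y)^2/\langle f,(C+r)f\rangle$, and this is at most $\kappa/r$ when $r>1$. So (2) holds with $\alpha=d/(2m)$ and $N$ a constant multiple of $\tau^{-d/(2m)}$.

Take $r=\tau$. A bump function of width $h$ shows that $s_\tau^\mu(x)/\tau\gtrsim h^{-d}$. We can write $\psi=f^2$ with $\langle f,(C+\tau)f\rangle=1$ and $f(x)^2=s^\mu_\tau(x)/\tau$. By (8), $\psi\gtrsim h^{-d}$ within a distance of order $h$ from $x$. Hence $V\gtrsim h^{-d}$, and $N$ is attained at every point of the cube.

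Consequently, $\rho_n\to1$ in probability if and only if the noise variance satisfies $n\tau\gg n^{1-2m/d}$. The central limit theorem holds in this whole range. Almost sure convergence and the law of the iterated logarithm hold if
$$n\tau\gg n^{1-2m/d}(\log\log n)^{2m/d},$$
and almost sure convergence fails if $n\tau$ is at most of this order. Both ranges include a constant noise variance.

Operator norm methods cannot reach these thresholds. When $b=o(\log n)$, the design leaves an empty cube of side much larger than $h$ with high probability, so $C_{\mu_n}+\tau$ and $C+\tau$ are not comparable.

**Example 3 (The Brownian kernel).** Let $k(y,y')=\min(y,y')$, let $\mu$ be uniform on $[0,1]$, and fix $0<x<1$. Since $f(y)^2\le2\|f\|_2\|f'\|_2$ on $H$, condition (2) holds with $\alpha=1/2$ and $N=\tau^{-1/2}$. For $p>0$, define $\vartheta(p)$ and $J(p)$ by
$$\frac{e^{\vartheta(p)}-1}{\vartheta(p)}=p^2,\qquad\vartheta(1)=0,\qquad J(p)=\int_1^p\vartheta(q)\,dq .$$
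The function $J$ is strictly convex, has its minimum $0$ at $p=1$, and tends to infinity at $0$ and at infinity.

**Proposition 1.** *If $\tau\to0$ and $n\sqrt\tau\to\infty$, then for $a>1$*
$$\frac1{n\sqrt\tau}\log\mathbb P(\rho_n\ge a)\longrightarrow-2J(1/a).$$
*The same limit holds for $\mathbb P(\rho_n\le a)$ when $0<a<1$. If $n\sqrt{\tau_n}=c\log\log n$, the set of limit points of $(\rho_n)$ is almost surely $\{a>0:2cJ(1/a)\le1\}$.*

## 6 Conclusion

Evaluated at perturbed design measures, formula (1) determines the exponential tails of the MSE and its almost sure extremes. The statement is uniform over bounded kernels and needs no assumption on the eigenfunctions.

Our optimality statements for the thresholds require that $N$ be attained at $x$. We do not claim this for analytic kernels or for the integrated error, where the upper bounds remain valid but may be conservative. We have not tried to make $b_0$ small.

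## A Proof of the main theorem

### A.1 Proof of Theorem 1: notation and an entropy estimate

For $r\ge\tau$, put $N_r=N(\tau/r)^\alpha$ and
$$S_r=(C+r)^{1/2},\qquad X_r(y)=S_r^{-1}(k_y\otimes k_y)S_r^{-1},\qquad W_r=\int X_r\,d(\mu-\mu_n).$$
By (2), on the support of $\mu$,
$$0\preceq X_r(y)\preceq N_rI,\qquad\int X_r\,d\mu\preceq I,\qquad\int X_r^2\,d\mu\preceq N_rI.\tag{9}$$
We omit the index when $r=\tau$. Let
$$u=\frac{S^{-1}k_x}{\|S^{-1}k_x\|},\qquad M_\nu=S^{-1}(C_\nu+\tau)S^{-1}=\tau S^{-2}+\int X\,d\nu ,$$
and write $M=M_{\mu_n}=I-W$. Then $\psi(y)=\langle u,X(y)u\rangle$ and
$$\rho(\nu)=\langle u,M_\nu^{-1}u\rangle=\max_{z\in H}Q_\nu(z),\qquad Q_\nu(z)=2\langle u,z\rangle-\langle z,M_\nu z\rangle.\tag{10}$$

**Lemma 1.** *If $N\,\mathrm{KL}(\nu)\le1$, then $\|M_\nu-I\|\le2\sqrt{N\,\mathrm{KL}(\nu)}$. If $N\,\mathrm{KL}(\nu)\le K$ with $K\ge1$, then $\frac14(8K)^{-1/\alpha}I\preceq M_\nu\preceq(2+K)I$.*

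*Proof.* For a unit vector $z$, let $g=\langle z,X_rz\rangle/N_r\in[0,1]$. For $0<\theta\le1$, the variational inequality for relative entropy gives
$$\pm\theta\int g\,d\nu\le\mathrm{KL}(\nu)+\log\int e^{\pm\theta g}d\mu\le\mathrm{KL}(\nu)+(\pm\theta+\theta^2)\int g\,d\mu .$$
Therefore $\|\int X_r\,d(\nu-\mu)\|\le\theta+N_r\mathrm{KL}(\nu)/\theta$. Taking $r=\tau$ gives the two upper bounds.

Taking $\theta=1/2$ and $r=(8K)^{1/\alpha}\tau$ gives $C_\nu+r\succeq(C+r)/4$. The lower bound follows because $C_\nu+\tau\succeq(\tau/r)(C_\nu+r)$. ∎

If $N\,\mathrm{KL}(\nu)<\delta^2/16$ with $\delta\le1$, then $\|M_\nu-I\|<\delta/2$, so $|\rho(\nu)-1|<\delta$. This proves the last assertion of Theorem 1.

### A.2 Proof of Theorem 1: the inverse in one direction

A Hilbert-valued function of the design has *degree at most $m$* if it is a finite sum of bounded measurable functions, each depending on at most $m$ design points. Write $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$ and $\beta(a)=2\sqrt a+a$.

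The next lemma uses the classical splitting into creation, annihilation and preservation operators. See [Bandeira et al., 2026] for a related use of Fock space methods in matrix concentration.

**Lemma 2.** *If $F$ has degree at most $m-1$ and $q\ge1$ is an integer, then $\|W_rF\|_{2q}\le\beta(qmN_r/n)\|F\|_{2q}$.*

*Proof.* Write $W_r=n^{-1}\sum_iA_i$, with $A_i=\int X_r\,d\mu-X_r(x_i)$. By (9), $\mathbb EA_i=0$, $\|A_i\|\le N_r$ and $\mathbb EA_i^2\preceq N_rI$.

Let $P_i$ denote integration over $x_i$, and let $D_i=I-P_i$. These are commuting orthogonal projections in $L^2$. If $G$ has degree at most $m$, its orthogonal components $\prod_{i\in T}D_i\prod_{i\notin T}P_i\,G$ vanish for $|T|>m$. Hence
$$\sum_i\|D_iG\|_2^2\le m\|G\|_2^2,$$
and the same holds for $F$. Since $P_iA_iP_i=0$, we have in $L^2$
$$\langle G,A_iF\rangle=\langle D_iG,A_iP_iF\rangle+\langle A_iP_iG,D_iF\rangle+\langle D_iG,A_iD_iF\rangle .$$
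Moreover $\|A_iP_iF\|_2\le\sqrt{N_r}\|F\|_2$, and likewise for $G$. Summing over $i$ and using the Cauchy–Schwarz inequality,
$$|\langle G,W_rF\rangle|\le n^{-1}\big(2\sqrt{nmN_r}+mN_r\big)\|F\|_2\|G\|_2 .$$
The choice $G=W_rF$ proves the case $q=1$.

For general $q$, the tensor $(W_rF)^{\otimes q}$ is obtained from $F^{\otimes q}$ by applying $W_r$ to each factor in turn. Each of these $q$ operators has the properties used above, and all degrees are at most $qm$. Since $\|F^{\otimes q}\|_2=\|F\|_{2q}^q$, the result follows. ∎

**Lemma 3.** *For $K\ge1$ there is $c_1=c_1(\alpha,K)$ such that, for every $F$ of degree at most one and every integer $1\le t\le Kb$,*
$$\mathbb P\big(\|M^{-1/2}F\|>c_1\|F\|_{2t}\big)\le e^{-t}.$$

*Proof.* We modify the Neumann series of [Le Gratiet and Garnier, 2012] by increasing the regularization at each step. The successive correction of a residual also recalls the scheme of [Gross, 2011].

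In this proof, an index $j$ on $S$ or $W$ stands for $r_j=e^j\tau$. Define
$$y_0=z_0=F,\qquad y_{j+1}=W_jz_j,\qquad z_{j+1}=S_{j+1}^{-1}S_jy_{j+1},\qquad w_j=S_jz_j .$$
Then $\|z_j\|\le\|y_j\|$, and both vectors have degree at most $j+1$.

Let $|w|^2=\langle w,(C_{\mu_n}+\tau)^{-1}w\rangle$, so that $|w_0|=\|M^{-1/2}F\|$. We have $w_j-w_{j+1}=S_j(I-W_j)z_j$ and
$$(C_{\mu_n}+\tau)^{-1}\preceq e^j(C_{\mu_n}+r_j)^{-1}=e^jS_j^{-1}(I-W_j)^{-1}S_j^{-1}.$$
It follows that
$$|w_j-w_{j+1}|^2\le e^j\langle z_j,(I-W_j)z_j\rangle\le e^j\big(\|y_j\|+\tfrac12\|y_{j+1}\|\big)^2 .$$
If $r_j\ge\kappa$, then also $|w_j|^2\le\|w_j\|^2/\tau\le2e^j\|y_j\|^2$. Telescoping up to such an index gives
$$\|M^{-1/2}F\|\le2\sum_{j\ge0}e^{j/2}\|y_j\|.\tag{11}$$

Fix $j$ and take $q=\lceil t/(j+1)\rceil\le t$. For $l<j$ we have $q(l+2)\le(l+3)t\le(l+3)Kb$. Applying Lemma 2 repeatedly,
$$\|y_j\|_{2q}\le\pi_j\|F\|_{2t},\qquad\pi_j=\prod_{l=0}^{j-1}\beta\big(K(l+3)e^{-\alpha l}\big).$$
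By Markov's inequality, $\|y_j\|$ exceeds $e^{j+1}\pi_j\|F\|_{2t}$ with probability at most $e^{-2q(j+1)}\le e^{-t-j-1}$. These probabilities sum to less than $e^{-t}$.

By (11), we may take $c_1=2\sum_je^{3j/2+1}\pi_j$. This series converges because $\pi_{j+1}/\pi_j\to0$. ∎

### A.3 Proof of Theorem 1: reduction to a finite set

**Lemma 4.** *Given $\alpha$, $K\ge1$ and $\varepsilon\in(0,1)$, there are $m$ and $b_1$ with the following property. If $b\ge b_1$, there is a deterministic set $\mathcal Z\subset H$ of at most $m$ vectors, of norm at most $m$, such that*
$$\mathbb P\Big(\rho_n>\max_{z\in\mathcal Z}Q_{\mu_n}(z)+\varepsilon\Big)\le e^{-Kb}.$$

*Proof.* We prove the statement with $5\varepsilon$ in place of $\varepsilon$. Assume $b\ge1$ and put
$$t=\lceil2Kb\rceil\le3Kb,\quad c_1=c_1(\alpha,3K),\quad c=2\max(c_1^2,3+3K),\quad j^*=\lceil c^3/\varepsilon\rceil .$$

*Step 1: a fixed subspace.* Let $z$ be a deterministic unit vector. By (9), $\mathbb E\exp(\sum_i\langle z,X(x_i)z\rangle/N)\le e^{2b}$, so $\mathbb P(\langle z,Mz\rangle>3+3K)\le e^{-t}$. By Lemma 3, $\mathbb P(\langle z,M^{-1}z\rangle>c_1^2)\le e^{-t}$.

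Apply these bounds on a $1/4$-net of the unit sphere of a deterministic finite-dimensional space $E$. Outside an event of probability $2\cdot9^{\dim E}e^{-t}$,
$$\langle z,Mz\rangle\le c\|z\|^2,\qquad\langle z,M^{-1}z\rangle\le c\|z\|^2\qquad(z\in E).\tag{12}$$
By the Cauchy–Schwarz inequality, (12) also gives $\langle z,Mz\rangle\ge\|z\|^2/c$ on $E$.

*Step 2: a chain of subspaces.* We construct deterministic spaces $\mathbb Ru=E_0\subset\dots\subset E_{j^*}$, with orthogonal projections $\Pi_j$. Their dimensions will be bounded by numbers $m_j$ depending only on $(\alpha,K,\varepsilon)$. For large $b$, outside an event of probability $m_je^{-t}$, they will satisfy
$$\|M^{-1/2}(I-\Pi_{j+1})Mz\|\le\sqrt\varepsilon\,\|z\|/c\qquad(z\in E_j).\tag{13}$$

Given $E_j$ and $m_j$, put $\delta=\sqrt\varepsilon/(3cc_1\sqrt{m_j})$. Choose $0<\gamma\le\delta$ so that $\log(1+\delta/(2\gamma))\ge12K/\delta$. By (9), the positive operator
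$$\Gamma=\frac1N\int X\,\Pi_j\,X\,d\mu$$
has trace at most $m_j$. Let $E_{j+1}$ be spanned by $E_j$, by $S^{-2}E_j$, and by the eigenvectors of $\Gamma$ with eigenvalue larger than $\gamma$. We may take $m_{j+1}=\lceil(2+1/\gamma)m_j\rceil$.

For a unit vector $z\in E_j$, we have
$$F:=(I-\Pi_{j+1})Mz=\frac1n\sum_i\zeta_i,\qquad\zeta_i=(I-\Pi_{j+1})X(x_i)z .$$
The $\zeta_i$ are centered because $\mathbb EM=I$. They satisfy $\|\zeta_i\|\le N$ and $\mathbb E\|\zeta_i\|^2\le N$. For a unit vector $e$ and $e'=(I-\Pi_{j+1})e$,
$$\mathbb E\langle\zeta_i,e\rangle^2\le N\langle e',\Gamma e'\rangle\le\gamma N .$$

We use the inequality of [Bousquet, 2002] in the following form. Let $Y=\sup_f\sum_if(x_i)$, over a countable class of centered functions with $|f|\le1$, and let $v\ge n\sup_f\operatorname{Var}f+2\mathbb EY$. Then
$$\mathbb P(Y\ge\mathbb EY+a)\le\exp\big(-\tfrac a2\log(1+a/v)\big).$$
We apply it to $Y=b\|F\|=\|\sum_i\zeta_i/N\|$. Here $\mathbb EY\le\sqrt b$, and we may take $v=2\gamma b$ once $b\ge4/\gamma^2$. For $s\ge0$, the choice $a=b(\delta+s)$ gives
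$$\mathbb P(\|F\|>2\delta+s)\le e^{-6Kbs/\delta}\le e^{-2ts/\delta}.$$
Comparison with an exponential variable yields $\|F\|_{2t}\le3\delta$. Applying Lemma 3 for each $z$ in an orthonormal basis of $E_j$ proves (13).

*Step 3: one of the subspaces suffices.* Suppose that (12) holds for $E=E_{j^*}$ and that (13) holds for all $j<j^*$. The complementary event has probability at most a constant times $e^{-2Kb}$, hence at most $e^{-Kb}$ for large $b$.

Let $z_j$ maximize $Q=Q_{\mu_n}$ on $E_j$. Then
$$0\le Q(z_0)\le\dots\le Q(z_{j^*})\le\rho_n\le c .$$
Since $Q(z_j)=\langle z_j,Mz_j\rangle\ge\|z_j\|^2/c$, we have $\|z_j\|\le c$. Some $j<j^*$ satisfies $Q(z_{j+1})-Q(z_j)\le\varepsilon/c^2$. For this $j$, put $w=u-Mz_j$ and $w'=\Pi_{j+1}w$. By (12),
$$Q(z_{j+1})\ge Q(z_j+w'/c)\ge Q(z_j)+\|w'\|^2/c .$$
Thus $\|w'\|^2\le\varepsilon/c$, and (12) gives $\|M^{-1/2}w'\|\le\sqrt\varepsilon$. Also $w-w'=-(I-\Pi_{j+1})Mz_j$, so (13) gives $\|M^{-1/2}(w-w')\|\le\sqrt\varepsilon$. Therefore
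$$\rho_n-Q(z_j)=\langle w,M^{-1}w\rangle\le4\varepsilon .$$

On the ball of radius $c$ in $E_{j^*}$, the function $Q$ is Lipschitz with constant $2+2c^2$. We take for $\mathcal Z$ an $\varepsilon/(2+2c^2)$-net of this ball. ∎

Reducing a nonlinear functional to a small family of affine ones is a central idea of [Chatterjee and Dembo, 2016]. Here the reduction holds on an event of overwhelming probability, and the size of the family does not depend on $n$.

### A.4 Proof of Theorem 1: the upper bound

For an event $B$ of positive probability, let $\nu_B=\mathbb E[\mu_n\mid B]$. As in [Csiszár, 1984], convexity of relative entropy and its superadditivity with respect to a product measure give
$$n\,\mathrm{KL}(\nu_B)\le\log\big(1/\mathbb P(B)\big).\tag{14}$$

Apply Lemma 4 with $\varepsilon/2$. Outside its exceptional event, $\rho_n\le2m+1$. The corresponding part of $\{\rho_n\in A\}$ is covered by the events
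$$B=\big\{\rho_n\in A\cap[a,a+\varepsilon/2],\ \ Q_{\mu_n}(z)\ge\rho_n-\varepsilon/2\big\},$$
where $z\in\mathcal Z$ and $a$ ranges over the multiples of $\varepsilon/2$ in $[0,2m+1]$.

Suppose that $\mathbb P(B)>0$. Since $Q_\nu$ is affine in $\nu$, (10) gives
$$a-\varepsilon/2\le Q_{\nu_B}(z)\le\rho(\nu_B)\le\mathbb E[\rho_n\mid B]\le a+\varepsilon/2 .$$
Hence $\rho(\nu_B)\in A^\varepsilon$, and $\mathbb P(B)\le e^{-\mathcal E(A^\varepsilon)}$ by (14). The number of these events is bounded in terms of $(\alpha,K,\varepsilon)$. This proves (3) for large $b$. ∎

### A.5 Proof of Theorem 1: the lower bound

Let $n\,\mathrm{KL}(\nu)\le2Kb$, and write $\mathbb P_\nu=\nu^{\otimes n}$. The data processing inequality gives, for every event $B$,
$$\mathbb P_\nu(B)\log\big(1/\mathbb P(B)\big)\le n\,\mathrm{KL}(\nu)+\log2.\tag{15}$$
Apply Lemma 4 with $\varepsilon/2$ and a constant $K'>4K$. By (15), its exceptional event has $\mathbb P_\nu$-probability at most $3K/K'$.

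By Lemma 1, $z_\nu=M_\nu^{-1}u$ has norm bounded in terms of $\alpha$ and $K$. Under $\mathbb P_\nu$, the variable $Q_{\mu_n}(z)$ has mean $Q_\nu(z)$ and variance at most
$$\frac1n\int\langle z,Xz\rangle^2d\nu\le\frac{(2+2K)\|z\|^4}{b}.$$
By Chebyshev's inequality, $|Q_{\mu_n}(z)-Q_\nu(z)|\le\varepsilon/2$ for all $z\in\mathcal Z\cup\{z_\nu\}$, with $\mathbb P_\nu$-probability $1-O(1/b)$.

On this event, $\rho_n\ge Q_{\mu_n}(z_\nu)\ge\rho(\nu)-\varepsilon/2$. If the exceptional event does not occur, we also have $\rho_n\le\rho(\nu)+\varepsilon$. Thus $B=\{|\rho_n-\rho(\nu)|\le\varepsilon\}$ satisfies $\mathbb P_\nu(B)\ge1-4K/K'$ for large $b$.

Choose $K'$ large in terms of $K$ and $\varepsilon$. For large $b$, (15) then gives $\log(1/\mathbb P(B))\le n\,\mathrm{KL}(\nu)+\varepsilon b$. Taking the infimum over $\nu$ with $\rho(\nu)\in A$ proves (4). ∎

## B Proofs of the other results

### B.1 Proof of Theorem 2

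The identity $M^{-1}=I+W+WM^{-1}W$ gives
$$\rho_n=1+L_n+\|M^{-1/2}Wu\|^2 .$$
By Lemma 2, $\|Wu\|_{2t}\le3\sqrt{t/b}$ for $t\le b$. Lemma 3 then proves (6), with $c_\alpha=9c_1(\alpha,1)^2$.

Suppose that $N$ is attained at $x$ and $b\to\infty$. The summands of $nL_n$ are bounded by $N=o(\sqrt{nV})$, so Lindeberg's theorem applies. The remainder is $O_{\mathbb P}(1/b)$, while $\sqrt{V/n}\asymp b^{-1/2}$. This proves the central limit theorem and the convergence in probability.

For the converse, let $\bar\psi=\int\psi\,d\mu$ and $0<\varepsilon\le V/(2N)$. The probability measure $d\nu=(1-2\varepsilon(\psi-\bar\psi)/V)\,d\mu$ satisfies $\int\psi\,d\nu=\bar\psi-2\varepsilon$. Since $\psi\ge0$ and $\bar\psi\le1$, Markov's inequality gives $\mathbb P_\nu(L_n>\varepsilon)\ge\varepsilon$. The likelihood ratio has second moment $(1+4\varepsilon^2/V)^n$ under $\mathbb P$. By the Cauchy–Schwarz inequality,
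$$\mathbb P(\rho_n>1+\varepsilon)\ge\mathbb P(L_n>\varepsilon)\ge\varepsilon^2e^{-4\varepsilon^2n/V}.\tag{16}$$
This excludes convergence along any subsequence on which $b$ is bounded. ∎

### B.2 Proof of Theorem 3: convergence, critical regime and divergence

The quantity $s_\tau^\nu(x)$ is nondecreasing in $\tau$, and $s_\tau^\nu(x)/\tau$ is nonincreasing. So changing $\tau$ by a given factor changes $\rho(\nu)$ by at most that factor. Also $\mu_{n'}\ge(n/n')\mu_n$ for $n'\ge n$. By (7), there is a constant $c_0$ such that
$$\rho_{n'}\le(n'/n)^{c_0}\rho_n\qquad(n'\ge n).\tag{17}$$

*Convergence in (a).* Let $n_j=\lceil(1+\gamma)^j\rceil$ with $\gamma>0$ small, so that $\ell_{n_j}\sim\log j$. The bound (5) is summable along $(n_j)$. Apply the Borel–Cantelli lemma, interpolate with (17), and let $\gamma\to0$.

*First assertion of (b).* Replacing $\nu$ by $(1-\theta)\nu+\theta\mu$ multiplies $\mathrm{KL}(\nu)$ by at most $1-\theta$. If $n\,\mathrm{KL}(\nu)=O(\ell_n)$, Lemma 1 shows that $\rho(\nu)$ is bounded and changes by $O(\theta)$. In particular, the $\mathcal I_n$ are uniformly bounded intervals.

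Define $\mathcal I_n'$ like $\mathcal I_n$, with $(1+\gamma)\ell_n$ in place of $\ell_n$. By (3), with $K$ large and $\varepsilon$ small,
$$\mathbb P\big(\operatorname{dist}(\rho_n,\mathcal I'_n)>\gamma\big)\le e^{-(1+\gamma/2)\ell_n}$$
for large $n$. This is summable along $(n_j)$. For $n_j\le n\le n_{j+1}$, mixing with $\theta=O(\gamma)$ and changing $\tau$ show that $\mathcal I'_{n_j}$ and $\mathcal I'_{n_{j+1}}$ lie within $O(\gamma)$ of $\mathcal I_n$. By (17), $\limsup\operatorname{dist}(\rho_n,\mathcal I_n)=O(\gamma)$ almost surely. Let $\gamma\to0$.

*Second assertion of (b).* Now take $n_j=(j!)^2$, so that again $\ell_{n_j}\sim\log j$. Let $\tilde\mu_j$ be the empirical measure of the points with indices in $(n_{j-1},n_j]$. These measures are independent, and
$$\mu_{n_j}=(1-j^{-2})\tilde\mu_j+j^{-2}\mu_{n_{j-1}} .$$
At stage $j$, all functionals are computed with $\tau_{n_j}$.

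By mixing, choose $\nu_j$ with $n_j\mathrm{KL}(\nu_j)\le(1-\gamma)\ell_{n_j}$ and $\rho(\nu_j)=a_{n_j}+O(\gamma)$. By (4), the independent events $\{|\rho(\tilde\mu_j)-\rho(\nu_j)|\le\gamma\}$ have probability at least $1/j$ for large $j$. Almost surely, infinitely many of them occur.

It remains to compare $\rho_{n_j}$ with $\rho(\tilde\mu_j)$. We have $\rho_{n_j}\le\rho(\tilde\mu_j)/(1-j^{-2})$. In the other direction, apply Lemma 4 to $\tilde\mu_j$ with $\varepsilon=\gamma$, and with $K$ so large that the exceptional probabilities are summable. Almost surely, for large $j$,
$$\rho_{n_j}\ge\rho(\tilde\mu_j)-\gamma-j^{-2}\sum_{z\in\mathcal Z_j}\langle z,M_{\mu_{n_{j-1}}}z\rangle .$$
The last term has mean at most $m^3j^{-2}$, so it tends to zero almost surely. Hence $\liminf|\rho_n-a_n|=O(\gamma)$ for every small $\gamma$.

*Assertion (c).* We use the same blocks. Since $n/V_n=O(\ell_n)$, (16) gives a fixed $\varepsilon>0$ for which $\int\psi\,d(\mu-\tilde\mu_j)>\varepsilon$ has probability at least $1/j$ for large $j$. This event therefore occurs infinitely often. The variable $j^{-2}\int\psi\,d\mu_{n_{j-1}}$ has mean at most $j^{-2}$, so it tends to zero almost surely. As $\rho_n\ge1+L_n$, we obtain $\limsup\rho_n\ge1+\varepsilon$. ∎

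### B.3 Proof of Theorem 3: the law of the iterated logarithm

We use two classical bounds for the partial sums $T_i$ of i.i.d. centered variables of variance $v$, bounded by $U$.

- Bernstein's maximal inequality states that $\mathbb P(\max_{i\le n}|T_i|>\sqrt{2nvt}+Ut/3)\le2e^{-t}$.
- Kolmogorov's lower bound [Ledoux and Talagrand, 1991, Lemma 8.1] states that $\mathbb P(T_n>z\sqrt{nv})\ge e^{-(1+\gamma)z^2/2}$, provided $z$ is large and $zU/\sqrt{nv}$ is small, in terms of $\gamma>0$.

Put $\omega_n=\sqrt{2V_n\ell_n/n}\asymp\sqrt{\ell_n/b_n}$.

*Step 1: upper bound for $L_n$.* Let $n_j=\lceil(1+\gamma)^j\rceil$, and let $\tau,N,V,S,X,u$ refer to the index $n_j$. For $n_j\le n\le n_{j+1}$, write $\tau_n=(1-\theta)\tau$, where $|\theta|=O(\gamma)$. Expanding $(C+\tau_n)^{-1}$ in powers of $\theta$, the function $\psi$ at index $n$ becomes
$$\psi_n=(1+O(\gamma))\sum_{l,l'\ge0}\theta^{l+l'}\chi_{ll'},\qquad\chi_{ll'}=\big\langle(\tau S^{-2})^lu,\ X\,(\tau S^{-2})^{l'}u\big\rangle .$$
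The prefactor is a deterministic scalar. By (9), $|\chi_{ll'}|\le N$ and $\int\chi_{ll'}^2\,d\mu\le N$. Also $\operatorname{Var}_\mu\chi_{00}=V$. Since $N=O(V)$, it follows that
$$V_n=(1+O(\gamma))V.\tag{18}$$

Apply Bernstein's inequality up to time $n_{j+1}$ to each centered $\chi_{ll'}$, with $t=(1+\gamma)\log j+l+l'$. The exceptional probabilities are summable in $(j,l,l')$. Since $N\log j=o(\sqrt{n_jN\log j})$, the term $\chi_{00}$ eventually contributes at most $(1+O(\gamma))\omega_n$ to $|L_n|$. The other terms together contribute $O(\gamma)\omega_n$. Thus $\limsup|L_n|/\omega_n\le1$ almost surely.

*Step 2: lower bound for $L_n$.* Take $n_j=2^{qj}$ with $q$ a large integer, and fix a sign. Split $\pm n_jL_{n_j}$ into the sums over $i\le n_{j-1}$ and over $n_{j-1}<i\le n_j$.

The second sums are independent. By Kolmogorov's bound, each exceeds $(1-\gamma)\sqrt{2(n_j-n_{j-1})V_{n_j}\log j}$ with probability at least $1/j$ for large $j$, so this happens infinitely often. By Bernstein's inequality with $t=2\log j$, the first sum is eventually at most $(2+o(1))\sqrt{n_{j-1}V_{n_j}\log j}$ in absolute value. Letting $q\to\infty$ and $\gamma\to0$ gives $\limsup\pm L_n/\omega_n\ge1$ along the powers of two.

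*Step 3: the remainder.* In $[2^j,2^{j+1})$, consider the grid of step $\lceil N_{2^j}\rceil$ starting at $2^j$. With $b=b_{2^j}$, it has at most $1+b$ points. Apply (6) at each of them, with $t=\lceil2\log j+\log(1+b)\rceil=o(b)$. The exceptional probabilities are summable, and $t/b=o(\omega_{2^j})$. Almost surely, therefore,
$$\rho_n=1+L_n+o(\omega_n)\quad\text{along the grid.}$$

The grid contains the powers of two, so Step 2 gives the lower bound. Every other $n$ lies between two grid points at relative distance $O(1/b_n)=o(\omega_n)$. At these points $\omega=(1+o(1))\omega_n$, by the argument giving (18). Step 1 and (17) then give the upper bound for all $n$. ∎

### B.4 Proof of Proposition 1

Put $h=\sqrt\tau$, so that $b=nh$. Let $w(y)$ be the density of $\nu$ at $x+hy$, and let $\Lambda(w)=w\log w-w+1$. Then $n\,\mathrm{KL}(\nu)=b\int\Lambda(w)\,dy$, and
$$\frac1{s_\tau^\nu(x)}=\min_{f\in H,\ f(x)=1}\Big(\int f'^2+\frac1\tau\int f^2d\nu\Big)=\frac{p_-+p_+}{h}.$$
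Here $p_\pm$ are the minima of $\int(f'^2+wf^2)\,dy$ on the two sides of $y=0$, under the constraint $f(0)=1$. The left end carries a Dirichlet condition and the right end is free. For $w=1$, both minima tend to $1$. Hence $\rho(\nu)=(2+o(1))/(p_-+p_+)$.

Consider the left side. The right side is treated in the same way after reflection. Let $p(y)$ be the same minimum with the endpoint $0$ replaced by $y$. The Euler equation $f''=wf$ shows that $p=f'/f$ solves $p'=w-p^2$, the Riccati equation familiar from [Frisch and Lloyd, 1960]. Once positive, $p$ remains positive. By Young's inequality,
$$\Lambda(w)\ge\vartheta(p)w-e^{\vartheta(p)}+1=\vartheta(p)(w-p^2)=\frac{d}{dy}J(p),\tag{19}$$
with equality when $w=e^{\vartheta(p)}$.

*Lower bound on the entropy.* Suppose that $\int\Lambda(w)\le K$, and fix a large $T$. Each side has length of order $1/h$. It therefore contains an interval $[y_0-T,y_0]$ on which $\int\Lambda(w)=O(h)$, and hence $\int|w-1|=o(1)$.

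The value $p(y_0)$ lies between the minima on this interval with a free and with a Dirichlet left end. Their minimizers take values in $[0,1]$, so these minima are $\tanh T+o(1)$ and $\coth T+o(1)$. Integrate (19) from $y_0$ to $0$, and let $h\to0$ and then $T\to\infty$. By convexity of $J$, uniformly in such $w$,
$$\int\Lambda(w)\ge J(p_-)+J(p_+)-o(1)\ge2J\big(1/\rho(\nu)\big)-o(1).$$

*Upper bound on the entropy.* Given $a>0$, solve $\tilde p'=e^{\vartheta(\tilde p)}-\tilde p^2$ backward from $\tilde p(0)=1/a$. The right side has the sign of $\tilde p-1$, so $\tilde p(y)\to1$ as $y\to-\infty$.

Set $w(y)=e^{\vartheta(\tilde p(-|y|))}$ for $|y|\le T$. Elsewhere, let $w$ be the constant $1+O(h)$ that makes $\nu$ a probability measure. The equality case of (19) gives $\int\Lambda(w)\le2J(1/a)+o(1)$. The true solution satisfies $p(-T)=1+o(1)$, and the distance between two nonnegative solutions of $p'=w-p^2$ is nonincreasing. Thus $|p_\pm-1/a|\le|\tilde p(-T)-1|+o(1)$, so $\rho(\nu)$ is arbitrarily close to $a$.

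Since $J$ is continuous and monotone on each side of $1$, these bounds give $\mathcal E([a,\infty))/b\to2J(1/a)$ for $a>1$, and $\mathcal E((0,a])/b\to2J(1/a)$ for $a<1$. Theorem 1 yields the two tail estimates.

When $b_n=c\ell_n$, the same bounds show that $\mathcal I_n$ converges to $\{a>0:2cJ(1/a)\le1\}$. Theorem 3(b), applied to sequences converging to a countable dense subset of this interval, gives the last assertion. ∎
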